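\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\tS}{\widetilde S}
\newcommand{\tJ}{\widetilde J}
\newcommand{\tW}{\widetilde W}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\oA}{\overline A}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal L}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
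\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A sharp logarithmic threshold for drift perturbations}\\[2mm]
{\bfseries\Large of time inhomogeneous diffusions}\\[2mm]
{\bfseries\Large in the Dickey--Fuller regime}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the MLE of $\alpha$ in the SDE
$\dd Y_t=\alpha b(t)(Y_t+r(Y_t))\,\dd t+\sigma(t)\,\dd B_t$, $t\in[0,T)$, normalized by Fisher information. We assume that $\alpha\ne0$, that $b(t)\sigma(t)^{-2}\exp\{2\alpha\int_0^tb\}\to C\ne0$, and that the Fisher information of the unperturbed model diverges. Barczy and Pap obtained a Dickey--Fuller limit when $\alpha C>0$ and $r$ is Lipschitz with $r(x)=O(1+|x|^\gamma)$, $\gamma<1$.

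We show how far this can be improved. If $\alpha C>0$, a positive nondecreasing concave bound $|r(x)|\leq\omega(|x|)$ guarantees the Dickey--Fuller limit if and only if $\omega(x)=o(x/\log x)$. If $\alpha C<0$, the threshold lies at the origin instead of at infinity, and convergence can fail for compactly supported perturbations of arbitrarily small $C^1$ norm.

Both facts follow from a criterion at the threshold. Suppose that $r$ has at most linear growth, that $r(x)\log|x|/x$ is bounded with upper limit below $1/2$ at the relevant end, and, if $\alpha C<0$, that $r(0)=0$ and $\inf r(x)/x>-1$. Then the normalized MLE converges in distribution if and only if this function has logarithmic means $\kappa_+$, $\kappa_-$ on the two half-lines. We identify the limit law and prove that it determines $\{\kappa_+,\kappa_-\}$. It is the Dickey--Fuller law exactly when $\kappa_+=\kappa_-=0$.
\end{abstract}

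\section{Introduction}

The maximum likelihood estimator (MLE) of the drift parameter of an Ornstein--Uhlenbeck process has a normal limit in the ergodic case, a Cauchy limit in the explosive case, and the Dickey--Fuller distribution at the boundary between them. Luschgy \cite{Lus1}, \cite{Lus2} and Barczy and Pap \cite{BP} found the same three laws for linear time inhomogeneous diffusions. This paper asks how large a nonlinear term the boundary case can tolerate.

Fix $T\in(0,\infty]$ and continuous functions $b:[0,T)\to\RR$, $\sigma:[0,T)\to(0,\infty)$. We study the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
 \dd Y_t=\alpha b(t)a(Y_t)\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T),\qquad Y_0=0 .
\end{equation}
Here $B$ is a standard Wiener process and $a(x)=x+r(x)$. Throughout, $r$ is a known Borel function with $\sup_x|r(x)|/(1+|x|)<\infty$. The MLE of $\alpha$ based on $(Y_u)_{u\in[0,t]}$ satisfies
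\begin{equation}\label{MLE}
 \halpha_t-\alpha=\frac{\int_0^t b(u)\sigma(u)^{-1}a(Y_u)\,\dd B_u}{\int_0^t b(u)^2\sigma(u)^{-2}a(Y_u)^2\,\dd u}.
\end{equation}
We define it arbitrarily when the denominator vanishes; in all our results the probability of this event tends to $0$. The Fisher information $I_Y(t)$ is the expectation of the denominator, and $I_X(t)$ denotes the same quantity for $r\equiv0$. The Dickey--Fuller regime of \cite{BP} is given by the conditions
\begin{equation}\label{regime}
 \lim_{t\uparrow T}I_X(t)=\infty,\qquad
 \lim_{t\uparrow T}\frac{b(t)}{\sigma(t)^2}\exp\Big\{2\alpha\int_0^tb(u)\,\dd u\Big\}=C\in\RR\setminus\{0\}.
\end{equation}
Under \eqref{regime}, Barczy and Pap \cite[Theorem 4.3]{BP} proved that, with a standard Wiener process $W$,
\begin{equation}\label{DF}
 \xi_t:=\sign(C)\sqrt{I_Y(t)}\,(\halpha_t-\alpha)\distr
 \frac1{\sqrt2}\,\frac{\int_0^1W_u\,\dd W_u}{\int_0^1W_u^2\,\dd u}\qquad\text{as }t\uparrow T,
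\end{equation}
provided that $\alpha C\geq0$ and that $r$ is Lipschitz with $r(x)=O(1+|x|^\gamma)$ for some $\gamma\in[0,1)$. This class of perturbations goes back to Dietz and Kutoyants \cite{DK}, who treated the explosive homogeneous case. The later work on this estimator that we know of, such as Barczy and Pap \cite{BP2} on Laplace transforms and Es-Sebaiy and Moustaaid \cite{EM} on Berry--Esseen bounds, concerns $r\equiv0$. We know of no earlier result on the necessity of the growth condition or of the sign condition.

We show that for $\alpha\neq0$ the decisive quantity is
\[
 R(x):=\frac{r(x)\log|x|}{x},
\]
considered as $|x|\to\infty$ if $\alpha C>0$ and as $x\to0$ if $\alpha C<0$. Our main result, Theorem \ref{main}, assumes that at this end $R$ is bounded with upper limit below $1/2$. If $\alpha C<0$, it also assumes $a(0)=0$ and $\inf a(x)/x>0$. It states that $\xi_t$ has a limit law if and only if $R$ has a logarithmic mean on each half-line, and that \eqref{DF} holds if and only if both means vanish. Nonzero means give a two-parameter family of laws, none of which is normal, Cauchy or the law in \eqref{DF}.

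It follows that for $\alpha C>0$ the bound $O(1+|x|^\gamma)$ can be replaced by $o(|x|/\log|x|)$, with no regularity of $r$. No other positive nondecreasing concave bound suffices, even for Lipschitz $r$, see Corollary \ref{growth}. The sign condition cannot be dropped from the theorem of Barczy and Pap, but the theorem has a counterpart for $\alpha C<0$, see Corollary \ref{signcor}. This case includes nonlinear versions of the $\alpha$-Wiener bridge at its critical parameter $\alpha=1/2$.

In Section 2 we study the scaling limits of \eqref{SDE}. They solve an SDE with drift $k_\pm(u)x/u$, where the slope depends on the sign of $x$ and on time. For equal constant slopes this is a Gaussian equation, a continuous analogue of Friedman's urn, for which the critical role of the value $1/2$ is known, see Gradinaru and Offret \cite{GO}. Section 3 contains the main step for necessity: if the law of the normalized estimator in the limit equation does not change with time, then both slopes are constant (Theorem \ref{rigid}). The difficulty is that only the law of a ratio is given and the process is in general not Gaussian. We extract two identities from the left tail of this law and conclude by a coupling inequality. Sections 4 and 5 apply this to \eqref{SDE}.

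The letter $K$ denotes finite positive constants that may change from line to line, $\|\cdot\|_p$ is the norm in $L^p(\PP)$, and $x^\pm:=\max(\pm x,0)$.

\section{A piecewise linear SDE}

Fix $L\geq1$ and $\ell\in(0,1/2)$. Let $\cK$ be the set of pairs $k=(k_+,k_-)$ of Borel functions from $(0,\infty)$ to $[-L,\ell]$. For $k\in\cK$ put $g(u,x):=k_+(u)x^+-k_-(u)x^-$. Then
\begin{equation}\label{lip}
 |g(u,x)-g(u,y)|\leq L|x-y|,\qquad (x-y)(g(u,x)-g(u,y))\leq\ell(x-y)^2 .
\end{equation}
For $\theta\in\{0,1\}$ consider
\begin{equation}\label{limSDE}
 \dd V_u=\Big(\frac{g(u,V_u)}u-\theta V_u\Big)\dd u+\dd W_u,\quad u>0,\qquad
 u^{-\ell}V_u\stoch0\quad\text{as }u\downarrow0 .
\end{equation}
Let $w_\theta(u):=\int_0^u(u/v)^{2\ell}\ee^{-2\theta(u-v)}\,\dd v$. Note that $w_\theta(u)\leq u/(1-2\ell)$, and that $w_1(u)\to1/2$ as $u\to\infty$.

\begin{Lem}\label{exist}
The SDE \eqref{limSDE} has a pathwise unique solution. It is adapted to the filtration of $W$, and $\EE V_u^{2j}\leq(2j-1)!!\,w_\theta(u)^j$ for all $j\geq1$ and $u>0$.
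\end{Lem}

\noindent{\bf Proof.}
If $V$ and $V'$ satisfy the differential equation with the same $W$, then $u^{-\ell}|V_u-V'_u|$ is nonincreasing by \eqref{lip}. This gives uniqueness. Let $V^\vare$ be the solution on $[\vare,\infty)$ with $V^\vare_\vare=0$. By It\^o's formula, $M_j(u):=\EE(V^\vare_u)^{2j}$ satisfies
\[
 M_j'\leq2j(\ell/u-\theta)M_j+j(2j-1)M_{j-1}.
\]
The functions $(2j-1)!!\,w_\theta^j$ satisfy these relations with equality, so the moment bounds hold for $V^\vare$ by induction. For $\vare'<\vare\leq u$ we have $|V^\vare_u-V^{\vare'}_u|\leq u^\ell\vare^{-\ell}|V^{\vare'}_\vare|$, and $\vare^{-\ell}\|V^{\vare'}_\vare\|_2\leq K\vare^{1/2-\ell}$. Hence $V^\vare$ converges in $L^2$, uniformly on compact subsets of $(0,\infty)$. The limit solves the differential equation and obeys the moment bounds by Fatou's lemma. These imply the condition at $0$.
\proofend

Since $\EE\int_0^1|V_u|u^{-1}\dd u<\infty$, the equation holds from time $0$ on with $V_0=0$. Enlarging $L$ or $\ell$ does not change the solution. From now on $V$ denotes the solution for $\theta=0$, and for $m>0$ we put
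\[
 S_m:=\int_0^mV_u\,\dd W_u,\qquad J_m:=\int_0^mV_u^2\,\dd u,\qquad \rho_m=\rho_m(k):=-\frac{S_m}{J_m}.
\]
Here $J_m>0$ a.s., because $V$ has positive quadratic variation. Let $\Lambda_m(k)$ be the law of $\sqrt{\EE J_m}\,S_m/J_m$. For $\lambda>0$ the process $(\lambda^{-1/2}V_{\lambda u})_{u\geq0}$ solves \eqref{limSDE} with $k^\lambda:=k(\lambda\,\cdot)$. Therefore
\begin{equation}\label{scale}
 \rho_m(k^\lambda)\distre\lambda\rho_{\lambda m}(k),\qquad \Lambda_m(k^\lambda)=\Lambda_{\lambda m}(k).
\end{equation}

Suppose now that $k=(\kappa_+,\kappa_-)\in(-\infty,1/2)^2$ is constant. Then $\Lambda_m(k)$ does not depend on $m$, and we denote it by $\cD(\kappa_+,\kappa_-)$. Changing the signs of $V$ and $W$ shows that $\cD$ is symmetric in its arguments, and $\cD(0,0)$ is the law in \eqref{DF}. The process $\ee^{-t/2}V_{\ee^t}$ is a diffusion with unit diffusion coefficient and drift $(\kappa_\pm-1/2)x$ for $\pm x>0$. By scaling, its law does not depend on $t$. So it has the invariant density, which is proportional to $\exp\{-(1-2\kappa_\pm)x^2/2\}$, $\pm x>0$. Thus $\EE V_u^2=\nu(\kappa_+,\kappa_-)\,u$, where
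\[
 \nu(\kappa_+,\kappa_-):=\frac1{1-2\kappa_+}+\frac1{1-2\kappa_-}-\frac1{\sqrt{(1-2\kappa_+)(1-2\kappa_-)}} .
\]
Writing $\kappa_\pm=\kappa\pm\delta$, we get
\begin{equation}\label{nu}
 (1-2\kappa)\,\nu(\kappa+\delta,\kappa-\delta)=2z^2-z,\qquad z:=\Big(1-\frac{4\delta^2}{(1-2\kappa)^2}\Big)^{-1/2}.
\end{equation}
For fixed $\kappa$, this increases strictly from $1$ to $\infty$ as $|\delta|$ runs through $[0,1/2-\kappa)$.

The next lemma shows that weak convergence of the drifts is enough for convergence to $V$. For bounded coefficients this principle is classical, see Stroock and Varadhan \cite[Section 11.3]{SV}. We need a version that allows the singularity at $u=0$.

\begin{Lem}\label{stable}
Let $k\in\cK$ and $m>0$. Let $\dd Z^n_u=h_n(u,Z^n_u)\,\dd u+\dd W^n_u$ on $[0,m]$, with Borel functions $h_n$ and standard Wiener processes $W^n$. Suppose that, for all $u_0\in(0,m)$ and $x_0>0$,
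\begin{itemize}
\item[{\rm(i)}] $\EE(Z^n_u)^4\leq K(u+\vare_n)^2$ for $u\in[0,m]$, where $\vare_n\to0$;
\item[{\rm(ii)}] $\sup_n\sup_{u\in[u_0,m]}\EE h_n(u,Z^n_u)^2<\infty$;
\item[{\rm(iii)}] on $[u_0,m]\times[-x_0,x_0]$ the functions $h_n$ are uniformly bounded for large $n$ and converge weak$^*$ in $L^\infty$ to $g(u,x)/u$.
\end{itemize}
Then $\int_0^m\EE(Z^n_u-V^n_u)^2\,\dd u\to0$, where $V^n$ solves \eqref{limSDE} with $\theta=0$ and $W=W^n$.
\end{Lem}

\noindent{\bf Proof.}
Fix $0<u_0<u\leq m$. Put $f_n(v,x):=h_n(v,x)-g(v,x)/v$ and $F_n(u):=\int_{u_0}^uf_n(v,Z^n_v)\,\dd v$. We first show that $\EE|F_n(u)|\to0$. By (i) and (ii), $\|f_n(v,Z_v^n)\|_2$ is bounded for $v\in[u_0,m]$. So replacing $f_n$ by $f_n\one_{\{|x|\leq x_0\}}$ changes $F_n(u)$ by at most $K/x_0$ in $L^1$. It therefore suffices to prove convergence in probability for the truncated functions, which are uniformly bounded and which we again call $f_n$.

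Let $p_t$ be the heat kernel and
\[
 \varphi_n(v,x):=\int_v^u\!\!\int_\RR p_{w-v}(y-x)f_n(w,y)\,\dd y\,\dd w,\qquad (v,x)\in[u_0,u]\times\RR .
\]
As elements of $L^1([u_0,m]\times[-x_0,x_0])$, the kernels in this formula depend continuously on $(v,x)$ and tend to $0$ as $|x|\to\infty$, uniformly in $v$. So they form a relatively compact set, and (iii) gives $\sup|\varphi_n|\to0$. If $Z^n$ were a Wiener process on $[u_0,m]$, with any initial law, the Markov property would give $\EE F_n(u)^2\leq2m\sup|f_n|\sup|\varphi_n|\to0$. Let $Q_n$ be the law of a Wiener process on $[u_0,m]$ started from $Z^n_{u_0}$. Switch off the drift of $Z^n$ when $\int_{u_0}^\cdot h_n(v,Z^n_v)^2\dd v$ reaches $M$. Then (ii), Girsanov's theorem and the Cauchy--Schwarz inequality give, for every Borel set $A$ of paths,
\[
 \PP(Z^n\in A)\leq K/M+\ee^{M/2}Q_n(A)^{1/2}.
\]
As $M$ is arbitrary, the required convergence in probability follows.

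Return to the untruncated $F_n$. The process $D:=Z^n-V^n-F_n$ is absolutely continuous on $[u_0,m]$, and $(D^2)'\leq(2\ell D^2+2L|D||F_n|)/u$ by \eqref{lip}. Hence
\[
 |D_u|\leq(u/u_0)^\ell\Big(|D_{u_0}|+L\int_{u_0}^u|F_n(v)|\frac{\dd v}v\Big).
\]
By (i) and Lemma \ref{exist}, $\limsup_n\EE|Z^n_u-V^n_u|\leq Ku^\ell u_0^{1/2-\ell}$, with $K$ independent of $u_0$. Letting $u_0\downarrow0$ gives $\EE|Z^n_u-V^n_u|\to0$. The fourth moments are uniformly bounded, so the assertion follows.
\proofend

\section{Identification of the slopes}

\begin{Thm}\label{rigid}
If $k\in\cK$ and $\Lambda_m(k)$ does not depend on $m>0$, then $k$ is constant a.e. For $\kappa_\pm<1/2$, the law $\cD(\kappa_+,\kappa_-)$ determines the unordered pair $\{\kappa_+,\kappa_-\}$, and
\begin{equation}\label{tailD}
 \lim_{z\to\infty}\frac1z\log\cD(\kappa_+,\kappa_-)\big((-\infty,-z]\big)=-\frac1{\sqrt{8\nu(\kappa_+,\kappa_-)}} .
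\end{equation}
\end{Thm}

The proof needs three lemmas. Their constants and rates of convergence are uniform in $k\in\cK$ where so stated. We start from a change of measure to an Ornstein--Uhlenbeck type drift. For $k=0$ this is a standard route to Laplace transforms and large deviations, see Florens-Landais and Pham \cite{FP}, Bercu and Rouault \cite{BR} and Barczy and Pap \cite{BP2}.

Let $U$ solve \eqref{limSDE} with $\theta=1$ and a Wiener process $\tW$, and let $O_u:=\int_0^u\ee^{-(u-v)}\dd\tW_v$. Put $q(u,x):=xg(u,x)$ and
\begin{gather*}
 N_m:=\int_0^mU_u\,\dd\tW_u,\qquad \tJ_m:=\int_0^mU_u^2\,\dd u,\qquad \tS_m:=N_m-\tJ_m,\qquad\trho_m:=-\tS_m/\tJ_m,\\
 A_m:=\int_0^mq(u,U_u)\frac{\dd u}u,\qquad \Gamma_m:=\int_1^m\frac{k_+(u)+k_-(u)}{4u}\,\dd u,\qquad \oA_m:=A_m-\Gamma_m .
\end{gather*}
It\^o's formula gives
\begin{equation}\label{ito}
 \tS_m=\tfrac12(U_m^2-m)-A_m .
\end{equation}
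By Lemma \ref{exist}, $\sup_u\EE\exp\{\vare U_u^2\}<\infty$ for some $\vare>0$. So Novikov's condition holds on short intervals, and $\exp\{N_m-\tJ_m/2\}$ is a martingale \cite[Corollary 3.5.14]{KS}. Girsanov's theorem and uniqueness in \eqref{limSDE} yield, for Borel $f\geq0$,
\begin{equation}\label{girs}
 \EE f(\rho_m)=\EE\big[\exp\{\tS_m+\tJ_m/2\}f(\trho_m)\big].
\end{equation}

\begin{Lem}\label{est}
Uniformly in $k\in\cK$, for $1\leq n\leq m$ and even $p\geq2$,
\begin{equation}\label{Lp}
 \|U_m-O_m\|_p\leq\frac{K\sqrt p}m,\qquad \|\oA_m-\oA_n\|_p\leq\frac{Kp}{\sqrt n},\qquad \|\oA_m\|_2\leq K .
\end{equation}
Moreover, there is an $m_0$ such that
\begin{equation}\label{UI}
 \sup_{k\in\cK}\ \sup_{m\geq m_0}\EE\exp\big\{\tfrac35\big(\tfrac12U_m^2-\oA_m\big)\big\}<\infty .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
By Lemma \ref{exist}, $\|U_u\|_p+\|O_u\|_p\leq K\sqrt p\min(\sqrt u,1)$. This gives $\|A_1\|_2\leq K$. It also gives the first bound, since
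\[
 U_m-O_m=\int_0^m\ee^{-(m-v)}g(v,U_v)\frac{\dd v}v .
\]
The function $q$ is $C^1$ in $x$ with $|\partial_xq|\leq2L|x|$, so $\|q(u,U_u)-q(u,O_u)\|_p\leq Kp/u$ for $u\geq1$. Also, $\EE q(u,O_u)=(k_+(u)+k_-(u))(1-\ee^{-2u})/4$. Hence, with $F:=\int_n^mq(u,O_u)u^{-1}\dd u$,
\[
 \|\oA_m-\oA_n-(F-\EE F)\|_p\leq Kp/n .
\]
We use the Gaussian Poincar\'e inequality: for even $p$ and $F\in\mathbb D^{1,p}$ with Malliavin derivative $DF$, one has $\EE(F-\EE F)^p\leq(p-1)^{p/2}\,\EE(\int(D_vF)^2\dd v)^{p/2}$, see \cite[Proposition 3.1]{NPR}. Here $D_vF=\int_n^m\one_{\{v<u\}}\ee^{-(u-v)}\partial_xq(u,O_u)u^{-1}\dd u$. By Young's convolution inequality, $\int(D_vF)^2\dd v\leq4L^2\int_n^mO_u^2u^{-2}\dd u$, and the right side has $L^{p/2}$ norm at most $Kp/n$. This proves the second bound, and the third follows by taking $n=1$.

By the second bound and the power series of $\cosh$, we can fix $n$ so large that $\EE\exp\{2|\oA_m-\oA_n|\}\leq4$ for all $m\geq n$ and all $k$. By H\"older's inequality, the cube of the expectation in \eqref{UI} is at most
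\[
 \EE\exp\{\tfrac9{10}U_m^2\}\cdot\EE\exp\{-\tfrac95\oA_n\}\cdot\EE\exp\{\tfrac95|\oA_m-\oA_n|\}.
\]
The third factor is at most $4$. For large $m$ the first is at most $(1-\frac95w_1(m))^{-1/2}$ by Lemma \ref{exist}, and this stays bounded. For the second, $\exp\{2\tS_u\}=\exp\{2N_u-2\tJ_u\}$ is a positive local martingale, so \eqref{ito} gives $\EE\ee^{-2A_n}\leq\ee^n$.
\proofend

We have $|\Gamma_m|\leq K\log m$ and $\|N_m\|_2\leq K\sqrt m$ for $m\geq1$. So \eqref{ito}, \eqref{Lp} and Chebyshev's inequality show that, uniformly in $k$,
\begin{equation}\label{LLN}
 \PP\big(|\tS_m+m/2|\leq m^{2/3},\ |\tJ_m-m/2|\leq m^{2/3}\big)\to1\qquad\text{as }m\to\infty .
\end{equation}
For large $m$, this event implies $|\trho_m-1|\leq m^{-1/4}$.

To first order, the tail of $\rho_m$ does not depend on $k$.

\begin{Lem}\label{tail1}
For all $k\in\cK$ and $m>0$ we have $\lim_{z\to\infty}z^{-1}\log\PP(\rho_m\geq z)=-m/4$.
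\end{Lem}

\noindent{\bf Proof.}
Let $\vare\in(0,1/4)$. By \eqref{scale}, $\rho_m(k)/z\distre\rho_{mz}(k^{1/z})$. So it suffices to show that, for large $n$ and uniformly in $k$,
\[
 \PP(\rho_n\geq1-\vare)\geq\ee^{-(1/4+\vare)n},\qquad \PP(\rho_n\geq1)\leq K\ee^{-(1/4-\vare)n},
\]
where $K$ may depend on $\vare$. The first inequality follows from \eqref{girs} and \eqref{LLN}.

For the second, put $\varphi_0:=1/4-\vare$, $\eta:=3/8-\varphi_0-2\varphi_0^2>0$ and $u_0:=(1+L)/\eta$. Let $\varphi$ vanish on $[0,u_0]$ and at $n$, equal $\varphi_0$ on $[2u_0,n-u_0]$, and be linear on the two remaining intervals. Then $|\varphi'|+2L\varphi/u\leq\eta$. By It\^o's formula, the process
\[
 G_u:=\exp\Big\{-\tfrac12(S_u+J_u)-\varphi(u)V_u^2+\int_0^u\varphi(v)\,\dd v\Big\}
\]
has drift
\[
 G_u\Big[\big(-\tfrac38+\varphi+2\varphi^2-\varphi'\big)V_u^2-\frac{2\varphi}u\,q(u,V_u)\Big]\leq0 .
\]
Hence $\EE G_n\leq1$. On the event $\{\rho_n\geq1\}=\{S_n+J_n\leq0\}$ we have $G_n\geq\exp\{\varphi_0(n-3u_0)\}$, and Markov's inequality finishes the proof.
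\proofend

At the next order the tail detects $k_++k_-$. We see this by means of the test function
\[
 f_m(x):=\exp\Big\{\frac m2-\frac m{4x}\Big\}\one_{\{|x-1|\leq m^{-1/4}\}},\qquad m\geq16,
\]
which is chosen to cancel the large fluctuations of the density in \eqref{girs}.

\begin{Lem}\label{tail2}
There is a function $H:\cK\to(0,\infty)$, bounded away from $0$, such that $\ee^{\Gamma_m/2}\,\EE f_m(\rho_m)\to H(k)$ as $m\to\infty$, uniformly in $k\in\cK$.
\end{Lem}

\noindent{\bf Proof.}
Put $\chi_m:=1-1/(2\trho_m)$ and $\Theta_m:=U_m^2/2-\oA_m$. On the event $\Omega_m:=\{|\trho_m-1|\leq m^{-1/4}\}$ we have $\tS_m+\tJ_m/2=\chi_m\tS_m$ and $f_m(\trho_m)=\exp\{\chi_mm/2\}$. By \eqref{ito} and \eqref{girs},
\[
 \ee^{\Gamma_m/2}\,\EE f_m(\rho_m)=\EE\Xi_m,\qquad
 \Xi_m:=\exp\big\{\chi_m\Theta_m+(\tfrac12-\chi_m)\Gamma_m\big\}\one_{\Omega_m}.
\]
On $\Omega_m$ we have $|\chi_m-1/2|\leq m^{-1/4}$, so the second term in the exponent is $O(m^{-1/4}\log m)$. For large $m$ this gives $\Xi_m\leq2(1+\exp\{\frac{11}{20}\Theta_m\})$. By \eqref{UI}, the variables $\Xi_m$ are uniformly integrable, jointly in $k$ and large $m$.

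Let $O'_m:=\int_{m/2}^m\ee^{-(m-v)}\dd\tW_v$, which is independent of $\oA_{m/2}$, and let $\Xi'_m:=\exp\{(O'_m)^2/4-\oA_{m/2}/2\}$. By \eqref{UI} these variables are bounded in $L^{6/5}$. By \eqref{Lp} and \eqref{LLN}, $\Xi_m-\Xi'_m\stoch0$ uniformly in $k$. Hence $\EE\Xi_m-\EE\Xi'_m\to0$ uniformly in $k$.

Finally, by \eqref{Lp}, $\oA_m$ converges in $L^2$, uniformly in $k$, to a limit $\oA_\infty$ with $\|\oA_\infty\|_2\leq K$. Using independence and \eqref{UI} once more, we obtain, uniformly in $k$,
\[
 \EE\Xi'_m\to H(k):=\frac2{\sqrt3}\,\EE\ee^{-\oA_\infty/2}.
\]
Jensen's inequality gives $H(k)\geq\ee^{-K/2}$.
\proofend

\noindent{\bf Proof of Theorem \ref{rigid}.}
Suppose that $\Lambda_m(k)=\Lambda$ for all $m>0$.

First we determine the second moment of $V$. By Lemma \ref{tail1},
\[
 \lim_{z\to\infty}z^{-1}\log\Lambda((-\infty,-z])=-\frac m{4\sqrt{\EE J_m}},\qquad m>0 .
\]
So $\EE J_m=\nu_0m^2/2$, that is, $\EE V_u^2=\nu_0u$, with a constant $\nu_0>0$ determined by $\Lambda$. For constant $k$ this proves \eqref{tailD}. In general, it shows that the law of $m\rho_m$ does not depend on $m$ and is determined by $\Lambda$.

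Next we determine $k_++k_-$. By \eqref{scale}, the number $\Phi(m):=\EE f_m(\rho_m(k^\lambda))$ does not depend on $\lambda$ and is determined by $\Lambda$. Fix $x>0$ and $\tau>1$. Apply Lemma \ref{tail2} to $k^{x/m}$ at the two times $m$ and $\tau m$. Since the convergence there is uniform and $H$ is bounded away from $0$,
\[
 \lim_{m\to\infty}\frac{\Phi(\tau m)}{\Phi(m)}=\exp\Big\{-\int_x^{\tau x}\frac{k_+(u)+k_-(u)}{8u}\,\dd u\Big\}.
\]
Thus the integral does not depend on $x$. It is then a continuous additive function of $\log\tau$, hence a linear one. Therefore $k_++k_-=2\kappa$ a.e., with a constant $\kappa<1/2$ determined by $\Lambda$. For constant $k$, \eqref{nu} now shows that $\Lambda$ determines $|\kappa_+-\kappa_-|$ as well, and hence the unordered pair.

It remains to show that $\delta(u):=(k_+(u)-k_-(u))/2$ is constant. We have $q(u,x)=\kappa x^2+\delta(u)x|x|$. Let $y(u):=\EE(V_u|V_u|)/u$, a continuous function on $(0,\infty)$. It\^o's formula for $V^2$ gives
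\begin{equation}\label{product}
 \delta(u)y(u)=Q:=\tfrac12\big((1-2\kappa)\nu_0-1\big)\qquad\text{for a.e. }u .
\end{equation}
We compare $k$ with a constant pair $k^*=(\kappa+\delta^*,\kappa-\delta^*)$, where $|\delta^*|<1/2-\kappa$. Objects belonging to $k^*$ carry a star. The function $y^*$ is constant, and \eqref{product} holds for $k^*$ with $\nu(k^*)$ in place of $\nu_0$. We choose $\delta^*$ so that
\begin{equation}\label{mono}
 (\delta(u)-\delta^*)(y(u)-y^*)\leq0\qquad\text{for a.e. }u .
\end{equation}
If $Q\leq0$, take $\delta^*=0$. Then $y^*=0$ by symmetry, and \eqref{mono} follows from \eqref{product}. If $Q>0$, then $|y|\geq Q/L$, so $y$ has constant sign. By \eqref{nu} there is a $\delta^*$ of this sign with $\nu(k^*)=\nu_0$. Then $\delta^*y^*=Q$, so $yy^*>0$, and the left side of \eqref{mono} equals $-Q(y-y^*)^2/(yy^*)\leq0$.

Enlarge $L$ and $\ell<1/2$ so that $k^*\in\cK$. The function $x\mapsto(q(u,x)-\ell x^2)/2$ is concave, with derivative $g(u,x)-\ell x$. Therefore
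\[
 2(x-x')g(u,x)\leq q(u,x)-q(u,x')+\ell(x-x')^2 .
\]
Add the same inequality for $k^*$ with $x$ and $x'$ interchanged. This gives
\[
 2(x-x')\big(g(u,x)-g^*(u,x')\big)\leq(\delta(u)-\delta^*)(x|x|-x'|x'|)+2\ell(x-x')^2 .
\]
Drive $V$ and $V^*$ by the same Wiener process and put $d(u):=\EE(V_u-V_u^*)^2$. By the last inequality and \eqref{mono},
\[
 d'(u)\leq(\delta(u)-\delta^*)(y(u)-y^*)+\frac{2\ell}u\,d(u)\leq\frac{2\ell}u\,d(u)\qquad\text{for a.e. }u .
\]
So $u^{-2\ell}d(u)$ is nonincreasing. It tends to $0$ as $u\downarrow0$, because $d(u)\leq Ku$. Hence $V=V^*$, and $g(u,V_u^*)=g^*(u,V_u^*)$ a.s.\ for a.e.\ $u$. Since $V_u^*$ takes both signs with positive probability, $k=k^*$ a.e.
\proofend

\section{Critical perturbation of the drift}

We return to \eqref{SDE}. Let $\alpha\neq0$, assume \eqref{regime}, and put $\mu:=\alpha C$. The notation $x\to x_*$ means $|x|\to\infty$ if $\mu>0$, and $x\to0$ if $\mu<0$. With $R(x)=r(x)\log|x|/x$, let
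\[
 R_\pm(v):=R\big(\pm\ee^{v\sign(\mu)}\big),\qquad v\geq0 .
\]

\begin{Thm}\label{main}
Suppose that $\alpha\ne0$, that \eqref{regime} holds, and that $r$ is a Borel function of at most linear growth with
\begin{equation}\label{H1}
 -\infty<\liminf_{x\to x_*}R(x)\leq\limsup_{x\to x_*}R(x)<\frac12 .
\end{equation}
If $\alpha C<0$, suppose also that
\begin{equation}\label{H2}
 a(0)=0\qquad\text{and}\qquad\inf_{x\neq0}\frac{a(x)}x>0 .
\end{equation}
Then $\xi_t=\sign(C)\sqrt{I_Y(t)}\,(\halpha_t-\alpha)$ converges in distribution as $t\uparrow T$ if and only if both limits
\begin{equation}\label{means}
 \kappa_\pm:=\lim_{v\to\infty}\frac1v\int_0^vR_\pm(w)\,\dd w
\end{equation}
exist. In that case
\[
 \xi_t\distr\cD(\kappa_+,\kappa_-),\qquad \frac{I_Y(t)}{I_X(t)}\to\nu(\kappa_+,\kappa_-)\qquad\text{as }t\uparrow T .
\]
In particular, \eqref{DF} holds if and only if both limits in \eqref{means} exist and equal $0$.
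\end{Thm}

By \eqref{tailD}, none of these limit laws is normal or Cauchy.

For the proof we pass to the clock of the unperturbed process, as Luschgy \cite{Lus2} and Barczy and Pap \cite{BP} do. Put
\[
 s(t):=\int_0^t\sigma(u)^2\exp\Big\{-2\alpha\int_0^ub(v)\,\dd v\Big\}\dd u .
\]
By \cite[Lemma 2.6]{BP}, \eqref{regime} implies $s(t)\to\infty$ as $t\uparrow T$. Define $\beta$, $c$, $Z$ and $W$ on $[0,\infty)$ by
\begin{gather*}
 \beta(s(t)):=\alpha\int_0^tb(u)\,\dd u,\qquad c(s(t)):=\frac{b(t)}{\sigma(t)^2}\,\ee^{2\beta(s(t))},\\
 Z_{s(t)}:=\ee^{-\beta(s(t))}Y_t,\qquad W_{s(t)}:=\int_0^t\sigma(u)\ee^{-\beta(s(u))}\dd B_u .
\end{gather*}
Then $W$ is a standard Wiener process, $c(s)\to C$, $\beta'(s)=\alpha c(s)\to\mu$, and \eqref{SDE} becomes
\begin{equation}\label{Z}
 \dd Z_s=\beta'(s)\,r_s(Z_s)\,\dd s+\dd W_s,\qquad r_s(z):=\ee^{-\beta(s)}r(\ee^{\beta(s)}z).
\end{equation}
The drift has linear growth, locally uniformly in $s$. So there is a weak solution, unique in law \cite[Propositions 5.3.6 and 5.3.10]{KS}, and all its moments are locally bounded in $s$. The numerator and denominator in \eqref{MLE} are
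\begin{equation}\label{numden}
 \int_0^{s(t)}c(s)\big(Z_s+r_s(Z_s)\big)\dd W_s\qquad\text{and}\qquad\int_0^{s(t)}c(s)^2\big(Z_s+r_s(Z_s)\big)^2\dd s .
\end{equation}
The logarithm in the threshold comes from the identity
\begin{equation}\label{key}
 r_s(z)=\frac{z\,R(\ee^{\beta(s)}z)}{\beta(s)+\log|z|},\qquad z\neq0,\quad|z|\neq\ee^{-\beta(s)} .
\end{equation}

\begin{Lem}\label{moments}
Under the assumptions of Theorem \ref{main},
\[
 \EE Z_s^4\leq K(1+s)^2,\qquad \EE\,r_s(Z_s)^2\leq\frac K{1+s},\qquad s\geq0 .
\]
Moreover, there is an $\eta>0$ such that $|r_s(z)|\leq K(|z|/s+\ee^{-\eta s})$ for all large $s$ and all $|z|\leq\ee^{\eta s}$.
\end{Lem}

\noindent{\bf Proof.}
It is enough to consider large $s$. Choose $L\geq1$ and $0<\ell_0<\ell<1/2$ such that $-L\leq R\leq\ell_0$ near $x_*$. Choose $\eta\in(0,|\mu|/2)$ with $|\mu|/(|\mu|-\eta)<\ell/\ell_0$. Let $G_s:=\{z:|z|\geq\ee^{-\eta s}\}$ if $\mu>0$, and $G_s:=\{z:\ee^{-\eta s}\leq|z|\leq\ee^{\eta s}\}$ if $\mu<0$. Uniformly for $z\in G_s$ we have $\ee^{\beta(s)}z\to x_*$ and, for large $s$,
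\[
 0<\frac{s\beta'(s)}{\beta(s)+\log|z|}\leq\frac\ell{\ell_0}.
\]
So \eqref{key} gives
\begin{equation}\label{good}
 \beta'(s)\,z\,r_s(z)\leq\frac{\ell z^2}s,\qquad|r_s(z)|\leq\frac{K|z|}s,\qquad z\in G_s .
\end{equation}
For all $z$ we have $|r_s(z)|\leq K(\ee^{-\beta(s)}+|z|)$. If $\mu<0$, then \eqref{H1} and \eqref{H2} improve this to $|r_s(z)|\leq K|z|$. In both cases $|r_s(z)|\leq K\ee^{-\eta s}$ for $|z|<\ee^{-\eta s}$, which proves the last assertion.

We claim that $\Delta_s:=|r_s(Z_s)|\one_{\{Z_s\notin G_s\}}$ satisfies
\begin{equation}\label{bad}
 \|\Delta_s\|_4\leq K\ee^{-\eta s/2}.
\end{equation}
For $\mu>0$ this has just been shown. Let $\mu<0$. Then $\EE\Delta_s^4\leq K\ee^{-4\eta s}(1+\EE Z_s^8)$, so it suffices to prove $\EE Z_s^8\leq K\ee^{\eta s}$.

Put $\vare:=\eta/(25|\mu|)$. Choose $y_0>0$ such that $a(y)/y\geq1-\vare$ for $0<|y|\leq y_0$, and an even $p>8$ such that $p\inf a(y)/y\geq9$. For $F(y):=y^8+8y_0^{8-p}y^p$ we have
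\[
 F'(y)a(y)-8(1-\vare)F(y)=8y^8\Big(\frac{a(y)}y-1+\vare\Big)+8y_0^{8-p}y^p\Big(p\frac{a(y)}y-8+8\vare\Big)\geq0 .
\]
Indeed, both terms are nonnegative for $|y|\leq y_0$, and their sum is at least $-8y^8+8y_0^{8-p}y^p$ otherwise. The process $\widetilde Y_s:=\ee^{\beta(s)}Z_s$ satisfies $\dd\widetilde Y_s=\beta'(s)a(\widetilde Y_s)\,\dd s+\ee^{\beta(s)}\dd W_s$. For large $s$, both $\beta'(s)$ and $\beta(s)/s$ are within $\vare|\mu|$ of $\mu$, and Young's inequality gives $\frac12\ee^{2\beta(s)}F''\leq\vare|\mu|F+K\ee^{8\beta(s)}$. By It\^o's formula,
\[
 \frac{\dd}{\dd s}\EE F(\widetilde Y_s)\leq-(8-17\vare)|\mu|\,\EE F(\widetilde Y_s)+K\ee^{-(8-8\vare)|\mu|s}.
\]
Hence $\EE F(\widetilde Y_s)\leq K\ee^{-(8-17\vare)|\mu|s}$, and $\EE Z_s^8\leq\ee^{-8\beta(s)}\EE F(\widetilde Y_s)\leq K\ee^{25\vare|\mu|s}=K\ee^{\eta s}$. This proves \eqref{bad}.

Now let $\varphi(s):=(1+\EE Z_s^4)^{1/2}$. It\^o's formula, \eqref{good} and H\"older's inequality give
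\[
 (\varphi^2)'\leq\frac{4\ell}s\varphi^2+K\|\Delta_s\|_4\,\varphi^{3/2}+6\varphi .
\]
Thus $\varphi'\leq(2\ell/s+K\ee^{-\eta s/2})\varphi+3$. Since $2\ell<1$, we get $\varphi(s)\leq Ks$. The bound for $r_s(Z_s)$ follows from \eqref{good} and \eqref{bad}.
\proofend

The functions $R_\pm$ are bounded on $[0,\infty)$. So every sequence $\lambda_n\to\infty$ has a subsequence along which $(R_+(\lambda_n\cdot),R_-(\lambda_n\cdot))$ converges weak$^*$ in $L^\infty(0,\infty)$. With $L$ and $\ell$ as in the last proof, the limit belongs to $\cK$.

\begin{Lem}\label{subseq}
Under the assumptions of Theorem \ref{main}, suppose that $\lambda_n\to\infty$ and $R_\pm(|\mu|\lambda_n\,\cdot)\to k_\pm$ weak$^*$. Let $m>0$ and define $t_n$ by $s(t_n)=m\lambda_n$. Then $I_Y(t_n)/(C\lambda_n)^2\to\EE J_m$ and $\xi_{t_n}\distr\Lambda_m(k)$.
\end{Lem}

\noindent{\bf Proof.}
We apply Lemma \ref{stable} with
\[
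 Z^n_u:=\lambda_n^{-1/2}Z_{\lambda_nu},\quad W^n_u:=\lambda_n^{-1/2}W_{\lambda_nu},\quad
 h_n(u,x):=\lambda_n^{1/2}\beta'(\lambda_nu)\,r_{\lambda_nu}(\lambda_n^{1/2}x).
\]
Lemma \ref{moments} gives (i), (ii) and the boundedness in (iii). To check the convergence in (iii), fix $x$ with $\pm x>0$ and $0<u_1<u_2$, and put
\[
 \psi_n(u):=\frac{\beta(\lambda_nu)+\log(\lambda_n^{1/2}|x|)}{\mu\lambda_n}.
\]
Then $\psi_n(u)\to u$ and $\psi_n'(u)\to1$ uniformly on $[u_1,u_2]$. By \eqref{key}, for large $n$ we have $h_n(u,x)=xR_\pm(|\mu|\lambda_n\psi_n(u))\psi_n'(u)/\psi_n(u)$ on this interval. Therefore
\[
 \int_{u_1}^{u_2}h_n(u,x)\,\dd u=x\int_{\psi_n(u_1)}^{\psi_n(u_2)}R_\pm(|\mu|\lambda_nv)\frac{\dd v}v\to\int_{u_1}^{u_2}\frac{g(u,x)}u\,\dd u .
\]
Integrating in $x$ gives convergence of the integrals over rectangles, and so (iii) holds.

At $t=t_n$, the two expressions in \eqref{numden} equal $C\lambda_n\int_0^mP^n_u\,\dd W^n_u$ and $(C\lambda_n)^2\int_0^m(P^n_u)^2\dd u$, where
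\[
 P^n_u:=\frac{c(\lambda_nu)}C\big(Z^n_u+\lambda_n^{-1/2}r_{\lambda_nu}(Z_{\lambda_nu})\big).
\]
The function $c$ is bounded and tends to $C$, so Lemmas \ref{stable} and \ref{moments} give $\int_0^m\EE(P^n_u-V^n_u)^2\dd u\to0$. Hence the pair $(\int_0^mP^n\dd W^n,\int_0^m(P^n)^2\dd u)$ differs from a copy of $(S_m,J_m)$ by a term tending to $0$ in $L^1$. Since $J_m>0$ a.s., both assertions follow.
\proofend

\noindent{\bf Proof of Theorem \ref{main}.}
Suppose that the limits \eqref{means} exist. Testing against indicators of intervals shows that $R_\pm(\lambda\,\cdot)\to\kappa_\pm$ weak$^*$ as $\lambda\to\infty$. Lemma \ref{subseq} with $m=1$ gives $\xi_t\distr\cD(\kappa_+,\kappa_-)$ and $I_Y(t)\sim\nu(\kappa_+,\kappa_-)C^2s(t)^2/2$. The case $r\equiv0$ gives $I_X(t)\sim C^2s(t)^2/2$.

Conversely, suppose that $\xi_t\distr\Lambda$. By Lemma \ref{subseq}, every weak$^*$ limit point $k$ of $(R_+(\lambda\,\cdot),R_-(\lambda\,\cdot))$ as $\lambda\to\infty$ satisfies $\Lambda_m(k)=\Lambda$ for all $m>0$. By Theorem \ref{rigid}, $k$ is constant and is determined by $\Lambda$ up to the order of its components. So the bounded continuous curve
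\[
 \lambda\mapsto\Big(\frac1\lambda\int_0^\lambda R_+(w)\,\dd w,\ \frac1\lambda\int_0^\lambda R_-(w)\,\dd w\Big)
\]
has at most two limit points as $\lambda\to\infty$. Its set of limit points is connected, so it converges. Finally, by Theorem \ref{rigid}, $\cD(\kappa_+,\kappa_-)=\cD(0,0)$ only if $\kappa_+=\kappa_-=0$.
\proofend

\section{The growth and sign conditions}

First we find the optimal growth condition when $\alpha$ and $C$ have the same sign.

\begin{Cor}\label{growth}
Suppose that \eqref{regime} holds with $\alpha C>0$. For a nondecreasing concave function $\omega:[0,\infty)\to(0,\infty)$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\omega(x)=o(x/\log x)$ as $x\to\infty$;
\item[{\rm(b)}] \eqref{DF} holds for every Borel function $r$ with $|r(x)|\leq\omega(|x|)$, $x\in\RR$;
\item[{\rm(c)}] \eqref{DF} holds for every Lipschitz function $r$ with $|r(x)|\leq\omega(|x|)$, $x\in\RR$.
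\end{itemize}
\end{Cor}

\noindent{\bf Proof.}
Under (a), every such $r$ has $R(x)\to0$ as $|x|\to\infty$, so (b) follows from Theorem \ref{main}. Clearly (b) implies (c). Suppose that (a) fails, so that $\omega(x_j)\geq\vare x_j/\log x_j$ for some $\vare>0$ and $x_j\to\infty$. Let
\[
 r(x):=\sign(x)\min\Big\{\omega(|x|),\frac{|x|}{4\log(\ee+|x|)}\Big\}.
\]
This function is Lipschitz, because $\omega$ is Lipschitz away from $0$ and the second term is the smaller one near $0$. For $|x|\geq1$ we have $0\leq R(x)\leq1/4$, so Theorem \ref{main} applies. As $\omega(x)/x$ is nonincreasing, $R\geq\min(\vare/2,1/5)$ on $[\sqrt{x_j},x_j]$ for large $j$. So the mean of $R_+$ over $[0,\log x_j]$ is at least $\min(\vare/4,1/10)$, and \eqref{DF} fails.
\proofend

For opposite signs, a growth condition at infinity does not suffice.

\begin{Cor}\label{signcor}
Suppose that \eqref{regime} holds with $\alpha C<0$.
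\begin{itemize}
\item[{\rm(a)}] If $r$ has at most linear growth, \eqref{H2} holds, and $r(x)=o(|x|/|\log|x||)$ as $x\to0$, then \eqref{DF} holds.
\item[{\rm(b)}] There are compactly supported $C^1$ functions $r$ of arbitrarily small $C^1$ norm, satisfying \eqref{H2} and $r(x)=O(|x|/|\log|x||)$ as $x\to0$, for which $\xi_t$ converges to a law other than that in \eqref{DF}. There are also such functions for which $\xi_t$ does not converge in distribution.
\end{itemize}
\end{Cor}

\noindent{\bf Proof.}
Part (a) is the case $R\to0$ of Theorem \ref{main}. For (b), let $\phi$ be a smooth function supported in $[-1/2,1/2]$ and equal to $1$ near $0$. Put $r(0):=0$ and
\[
 r(x):=\vare\phi(x)\frac x{\log|x|}\qquad\text{or}\qquad r(x):=\vare\phi(x)\frac{x\sin(\log|\log|x||)}{\log|x|}.
\]
Both functions are $C^1$ with norm $O(\vare)$, and both satisfy \eqref{H1} and \eqref{H2} for small $\vare>0$. The first has $\kappa_+=\kappa_-=\vare$. For the second, $R_\pm(v)=\vare\sin(\log v)$ for large $v$. The means in \eqref{means} then equal $\frac\vare2(\sin(\log v)-\cos(\log v))+o(1)$ and do not converge.
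\proofend

The examples in (b) satisfy every hypothesis of \cite[Theorem 4.3]{BP}, with $\gamma=0$, except the sign condition.

\begin{Rem}
Both signs occur. If $T=\infty$, $\alpha>0$, $b\equiv1$ and $\sigma(t)=\ee^{\alpha t}$, then \eqref{regime} holds with $C=1$. If $T<\infty$, $b(t)=-1/(T-t)$, $\sigma\equiv1$ and $\alpha=1/2$, then it holds with $C=-1/T$. So Corollary \ref{signcor} applies to the nonlinear bridge $\dd Y_t=-\frac\alpha{T-t}a(Y_t)\,\dd t+\dd B_t$ at $\alpha=1/2$.
\end{Rem}

\begin{Rem}
Cancellation across scales can preserve \eqref{DF} at the threshold. For example, let $\alpha C>0$ and $r(x)=x\sin(\log|x|)/(4\log|x|)$ for large $|x|$. Then $\kappa_+=\kappa_-=0$.

By contrast, the two half-lines cannot compensate each other. For $\kappa_+=15/128$ and $\kappa_-=-12/25$ we have $\nu(\kappa_+,\kappa_-)=(64+25-40)/49=1$. So $I_Y(t)\sim I_X(t)$, and the left tail of the limit law has the same exponential rate as in \eqref{DF}. By Theorem \ref{rigid}, the two laws are nevertheless different.
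\end{Rem}

\begin{Rem}
The logarithmic threshold requires $\alpha\neq0$. If $\alpha=0$, then $Z=W$ and $r_s=r$. In that case $r(x)=o(|x|)$ as $|x|\to\infty$ gives $\EE\,r(W_s)^2=o(s)$, and the last paragraph of the proof of Lemma \ref{subseq} yields \eqref{DF}.

Theorem \ref{main} makes no assertion about perturbations that violate \eqref{H1}. The family $\cD$ ends at the value $1/2$, in the sense that $\nu(\kappa_+,\kappa_-)\to\infty$ as $\max(\kappa_+,\kappa_-)\uparrow1/2$.
\end{Rem}

\end{document}
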